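# Tree-Structured Bias Without Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured bias on $n$ boolean features admits only $2^{O(n)}$ rules, so a linear number of examples suffices to choose a good one. This paper studies the time needed to learn such a rule when the learner cannot perform experiments. It is shown that every tree-structured bias with bounded branching can be learned from random examples, under any distribution, in time $2^{o(n)}$. For binary trees the time is $\exp\big(n/2^{\Omega((\log n)^{1/4})}\big)$, even if features are repeated polylogarithmically often. The algorithm rests on a new structural theorem about boolean formulas. The same theorem shows that majority requires formulas of size $n\cdot 2^{\Omega((\log n)^{1/4})}$ over the full binary basis, improving the $\Omega(n\log n)$ bound of 1982. Assuming that DNF is hard to learn, we also determine which hereditary families of trees can be learned in polynomial time.

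## 1 Learning by Observation

An agent often knows which quantities bear on which others long before it knows how. It may know that the failure of a crop depends on the soil and the weather, the soil on drainage and acidity, and the weather on rain and frost. Then

$$Fails = f\big(g(Drained, Acid),\ h(Wet, Frosty)\big)$$

for some unknown functions $f,g,h$. Russell (1988) called such knowledge a *tree-structured bias*. He showed that a tree with $n$ leaves and bounded branching allows $2^{O(n)}$ rules, so that $O(n)$ examples suffice for learning. He left open the computational problem for general functions at the nodes, and the analysis of trees with repeated features.

An agent that can perform experiments can learn the rule in polynomial time (Bshouty, Hancock & Hellerstein, 1995; Tadepalli & Russell, 1998). An agent that can only observe is in a different position. The distribution of examples may force several features to be equal, so the problem is as hard as learning arbitrary formulas (Kearns et al., 1987). Polynomial time is therefore excluded under cryptographic assumptions (Kearns & Valiant, 1994). The question that remains is whether an observer can do essentially better than to search through the $2^{\Theta(n)}$ rules.

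If the nodes use only AND, OR and NOT, it can. The rule is then the sign of a real polynomial of degree $n^{1/2+o(1)}$ (Ambainis et al., 2010), which can be found by linear programming. But a tree-structured bias also allows parity, and this destroys the degree bound. The known results that accommodate parity use experiments (Servedio & Tan, 2017), or assume the uniform distribution and confine parities to the leaves (Kabanets et al., 2020). I know of no earlier $2^{o(n)}$ algorithm for the general problem, even on binary trees.

This paper gives one. The main step is to show that in *any* set of instances, some polynomial of sublinear degree over the two-element field picks out a nonempty subset on which the rule is constant. The majority function has no such polynomial, so we also obtain a lower bound on its formula size when all two-input gates are allowed. The best earlier bound known to me is $\Omega(n\log n)$, due to Fischer, Meyer and Paterson (1982). The new bound exceeds $n(\log n)^a$ for every constant $a$.

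After the basic definitions and the algorithm, I treat trees with few long branches, and then trees of arbitrary shape.

### 1.1 Basic Definitions

We use the following notions.

- A *formula* is a rooted tree whose leaves carry features or their negations, and whose internal nodes, the *gates*, carry arbitrary boolean functions of their children. A feature may appear at several leaves.
- The *size* $|F|$ of a formula is its number of leaves. Its *fan-in* is the largest number of children of a gate. A formula of fan-in at most two is *binary*.
- The rules *consistent with* a tree on $n$ distinct features are those obtained by assigning functions to its internal nodes.
- *Learning* is meant in the sense of Valiant (1984). From independent labelled examples drawn from an arbitrary distribution, the learner must produce a hypothesis of error at most $\epsilon$, with probability at least $1-\delta$. The hypothesis need not be a formula.
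- A *polynomial* is a multilinear polynomial in the features over $\mathbb F_2$. A formula of size $s$ computes a polynomial of degree at most $s$.

Logarithms are to base 2.

**Definition 1 (Narrowing):** Let $S\subseteq\{0,1\}^n$ be nonempty. To *narrow $S$ at cost $w$* is to replace it by a nonempty set

$$\{x\in S: g(x)=1\},$$

where $g$ is a polynomial of degree at most $w$.

The costs of successive narrowings add, since their polynomials can be multiplied. We say that a function *has degree $w$ on $S$* if it agrees on $S$ with a polynomial of degree at most $w$. This property survives narrowing, and such a function can be made constant at cost $w$.

**Definition 2 (Settling degree):** To *settle* a function is to narrow $S$ until the function is constant on it. The *settling degree* $\rho(f)$ is the least $w$ such that $f$ can be settled at cost $w$ starting from every nonempty $S$.

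For example, suppose that $g_1,\ldots,g_m$ have degree $w$ on $S$. Their parity can be settled at cost $w$, however large $m$ is. So can their conjunction. If some $g_i$ vanishes somewhere on $S$, we narrow to $g_i=0$. If none does, the conjunction is already constant.

### 1.2 Basic Theorems

The first theorem turns a bound on the settling degree into a learning algorithm. It combines the covering method of Rivest (1987) with the use of linear closure by Helmbold, Sloan and Warmuth (1990).

**Theorem 1:** Let $D=\sum_{i\le w}\binom ni$. The functions of $n$ features with $\rho(f)\le w$ can be learned in time polynomial in $n$, $D$, $1/\epsilon$ and $\log(1/\delta)$.

**Proof:** Let $S$ be the set of examples not yet covered. By Definition 2, there are a label $b$ and a polynomial $g$ of degree at most $w$ that vanishes on the members of $S$ labelled $1-b$, but not on all of $S$. Gaussian elimination finds such a pair. Append the test "if $g(x)=1$, answer $b$" to a decision list, remove the examples that it covers, and repeat. End the list with the default answer 0.

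The list is consistent with the sample. If $x_j$ is an example removed at step $j$, then $g_j(x_j)=1$ and $g_i(x_j)=0$ for $i<j$. Hence the polynomials are linearly independent, and there are at most $D$ of them. There are at most $2^{D(D+1)}$ such lists. By the usual union bound over a finite hypothesis space (Blumer et al., 1987), $\epsilon^{-1}\big(D(D+1)+\ln(1/\delta)\big)$ examples suffice. □

The second theorem is a standard observation, used for circuit lower bounds by Kopparty and Srinivasan (2018), among others.

**Theorem 2:** Suppose that $f$ is 0 on every instance with at most $w$ ones, and 1 on every instance with at most $w$ zeros. Then $\rho(f)>w$. In particular, majority has settling degree at least $n/2$.

**Proof:** Take $S=\{0,1\}^n$. A nonzero polynomial $g$ of degree at most $w$ equals 1 at the indicator vector of any minimal monomial of $g$. This vector has at most $w$ ones. The same argument with all variables complemented gives a point with at most $w$ zeros at which $g=1$. So $f$ is not constant on $\{g=1\}$. □

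## 2 Trees with few long branches

Conjunctions and parities are both cheap to settle. In this section we see that any mixture of them along a single path is also cheap. It is convenient to work with parts of a formula that may have one input left open.

**Definition 3 (Fragment):** A *fragment* $V$ of a formula is the subtree at some node, possibly with the subtree at one lower node replaced by an open input, the *hole*. Its size $|V|$ is its number of leaves, not counting the hole. For each instance, $V$ computes a map from the value at the hole to the value at its root. (Without a hole, this map is a constant.) The fragment is *settled* on $S$ if the map is the same for all instances in $S$.

A *subformula of $V$* will always mean one that does not contain the hole. Once $V$ is settled, we can replace its leaves by their values at any one point of $S$, without changing the value of the whole formula on $S$.

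**Lemma 1:** Let $V$ be a fragment of fan-in at most $k$. Let $H$ be a connected set of nodes containing the root, and consisting of gates together with the hole, if there is one. Suppose that at most $\ell$ members of $H$ have no child in $H$. Suppose also that every node outside $H$ whose parent is in $H$ has degree $w$ on $S$. Then $V$ can be settled at cost $2kw\ell$.

**Proof:** First let $H$ be a path, with its gates numbered from the root down. Gate $i$ acts on the value $u$ of its child in $H$ by

$$u\mapsto a_i(x)\,u+b_i(x).$$

If there is no hole, we take $a_i=0$ at the last gate. Both $a_i$ and $b_i$ are functions of at most $k$ nodes outside $H$, so they have degree $kw$ on $S$.

If every $a_i$ is identically 1 on $S$, the fragment computes $u+\sum_i b_i$. Otherwise, take the first $i$ for which $a_i$ vanishes somewhere on $S$, and narrow to $a_i=0$ at cost $kw$. The fragment now ignores $u$ and outputs $b_1+\cdots+b_i$. In either case the sum has degree $kw$ on $S$, and a second narrowing makes it constant.

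In general, partition $H$ into at most $\ell$ downward paths, one of which runs from the root to the hole if there is one. Treat the paths from the bottom up. Each settled path supplies a constant input to the path from which it hangs. □

The case of a path is close to the conversion of width-two branching programs into decision lists by Bshouty, Tamon and Wilson (1998).

Define the *breadth* of a tree to be the largest $\varphi$ such that it has $\varphi$ disjoint subtrees with at least $\varphi$ leaves each. Call a family of trees *hereditary* if it is closed under deleting leaves, where nodes left with a single child are suppressed.

**Theorem 3:** The rules consistent with a tree of fan-in $k$ and breadth $\varphi$ have settling degree at most $2k\varphi^2$. If DNF formulas cannot be learned in polynomial time, then a hereditary family of trees of bounded fan-in can be learned in polynomial time if and only if its breadth is bounded.

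**Proof:** Apply Lemma 1 to the set $H$ of nodes with more than $\varphi$ leaves. (If $H$ is empty, the degree bound is immediate.) The lowest members of $H$ root disjoint subtrees of size at least $\varphi+1$, so there are at most $\varphi$ of them. This gives the degree bound. Theorem 1 then gives polynomial time when $\varphi$ is bounded.

Now suppose that the breadth is unbounded. A tree with at least $k^m$ leaves has a path through $m$ branching nodes. By deleting leaves, we can therefore reduce it to a *comb* with $m$ leaves, that is, a binary tree whose internal nodes lie on one path. Take a member of the family with breadth at least $k^m$, and apply this reduction both above and inside its disjoint subtrees. The result is a comb whose $m$ teeth are themselves combs with $m$ leaves.

Let $m$ be even, and feed every tooth a copy of $(y,\neg y)$, where $y\in\{0,1\}^{m/2}$. Using AND gates, projections and constants, a tooth can compute any conjunction of literals of $y$. The upper comb can compute the OR of the teeth. A polynomial-time learner for the family would thus learn every DNF with $m$ terms in time polynomial in $m$. □

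The assumption on DNF follows, for instance, from the existence of local pseudorandom generators with arbitrary polynomial stretch (Daniely & Vardi, 2021). No other result below depends on an unproved assumption.

## 3 Trees of Arbitrary Shape

A balanced tree has breadth about $\sqrt n$, and Theorem 3 says nothing useful about it. Nevertheless, a cheap structure may be hidden inside it. Suppose that we already know how to dispose of leaves at a cost of $r$ each. We can pay this price for the leaves that surround the hidden structure, and then settle the structure itself almost for nothing. The average price is now below $r$, and the argument can be repeated at a larger scale.

**Definition 4 (Rate):** Fix the fan-in bound $k$. To *reduce* a formula to degree $B$ is to narrow $S$ until the formula has degree $B$ on it. We write $R(r,B)$ if, starting from any nonempty $S$, every formula $F$ can be reduced to degree $B$ at cost $r|F|$.

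The statement $R(1,1)$ holds, since we can fix every feature that appears in $F$. If $R(r,B)$ holds, then

$$\rho(F)\le r|F|+B. \tag{1}$$

Moreover,

$$\text{every fragment } V \text{ can be settled at cost } r|V|+2kB. \tag{2}$$

To see this, reduce each subformula hanging from the path between the root and the hole, and apply Lemma 1.

We begin with the simplest hidden structure, a comb. The extraction of combs from formulas goes back to Hodes and Specker (1968).

**Theorem 4:** For each fixed $k$, formulas of fan-in at most $k$ and size at most $s$ have settling degree $o(s)$.

**Proof:** Fix $0<\alpha\le1$, and put

$$m=\lceil 4k^2/\alpha\rceil,\qquad \ell=k^m,\qquad \eta=\alpha k/(4\ell).$$

We show that if $R(r,B)$ holds with $r\ge\alpha$ and $B\ge 1$, then $R(r-\eta,B')$ holds for some $B'$. Finitely many such steps bring the rate below $\alpha$, and the theorem follows from (1).

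Let $F$ have size $s$, and put $\sigma=\alpha s/(4k\ell)$. Formulas of bounded size have bounded degree, so we may assume $\sigma\ge2Bm$. Call a node *heavy* if it has more than $\sigma$ leaves. If there are at most $\ell$ lowest heavy nodes, Lemma 1 settles $F$ at cost $2k\sigma\ell=\alpha s/2\le(r-\eta)s$.

Otherwise some path from the root, the *spine*, passes through $m$ nodes that each have at least two heavy children. At each of these choose a heavy child off the spine, and a lowest heavy node at or below that child. We obtain disjoint subformulas $P_1,\ldots,P_m$ with $\sigma<|P_i|\le k\sigma$.

Use (2) to settle the fragment between the spine and each $P_i$. Reduce every other subformula hanging from the spine to degree $B$. All inputs to the spine now have degree $k\sigma$ on $S$, so Lemma 1 settles $F$. The total cost is at most

$$r(s-m\sigma)+2kBm+2k^2\sigma\ \le\ rs-k^2\sigma\ =\ (r-\eta)s.\qquad\square$$

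The gain in this proof is small, because the comb holds only a tiny fraction of the leaves. For binary formulas we can do much better, by finding hidden structures that hold a constant fraction of some fragment.

From now on $k=2$. By simplifying, we may assume that every gate depends on both inputs. A gate is then of *AND type* (a conjunction, up to negation of its inputs and output) or of *XOR type*. Substituting constants and simplifying never changes the type of a surviving gate.

The plan is as follows. A formula of low degree is cheap to settle. A formula of high degree has a large set of leaves that meet only at gates of AND type. By settling the surroundings of this set, we expose a formula whose upper gates are all AND or OR. That formula is cheap if it has a short certificate. If it has a long one, a second application of the same idea exposes a single conjunction.

In both applications the set of leaves has density only about $r$. The next lemma, a density increment argument, finds a fragment throughout which such a set is well spread.

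**Lemma 2:** Let $M$ be a set of at least $\theta|F|$ leaves of $F$, where $\theta>0$, and let $m\ge2$. There is a fragment $V$ of size at least $\theta^{1+\log m}|F|$ with the following property. Whenever the leaves of $V$ are partitioned among at most $m$ fragments, those that meet $M$ have total size at least $|V|/2$.

**Proof:** Put $\gamma=1/(1+\log m)$. Among the fragments of positive size, choose $V$ to maximize

$$\mu=|M\cap V|\,/\,|V|^{1-\gamma}.$$

Comparison with $F$ itself gives $|V|^\gamma\ge\mu\ge\theta|F|^\gamma$, which is the size bound. Let the parts meeting $M$ have sizes $s_i$, with sum $p$. By maximality and concavity,

$$\mu|V|^{1-\gamma}=|M\cap V|\le\mu\sum_i s_i^{1-\gamma}\le\mu\,m^\gamma p^{1-\gamma}.$$

Hence $p\ge m^{-\gamma/(1-\gamma)}|V|=|V|/2$. □

In the next three lemmas we assume $R(r,B)$, with $0<r\le1$ and $B\ge1$, and write

$$L(t)=(2/r)^{1+4\log t}.$$

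**Lemma 3:** Let $t\ge32/r$ and $|F|\ge L(t)\,t^6B$. Let $M$ be a set of at least $r|F|/2$ leaves. Then $F$ has a fragment $V$ of size $s\ge|F|/L(t)$ for which one of the following holds.

(a) $V$ can be settled at cost $7rs/8$.

(b) $V$ has disjoint subformulas $P_i$, each meeting $M$ and of size between $s/t^3$ and $s/t$, with total size $p\ge s/4$. At cost $r(s-p)+s/t$, we can make $V$ agree on $S$ with a fragment obtained by replacing all its leaves outside the $P_i$ by constants.

**Proof:** Take $V$ from Lemma 2, with $\theta=r/2$ and $m=t^4$. Then $s\ge|F|/L(t)\ge t^6B$.

Call a node of $V$ *heavy* if it is the hole, lies above the hole, or has more than $s/t$ leaves. There are at most $t+1$ lowest heavy nodes. The subformulas rooted at non-heavy children of heavy gates will be called *twigs*. They partition the leaves of $V$, and each has size at most $s/t$. A twig is *long* if its size is at least $s/t^3$, and *short* otherwise.

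Suppose first that the short twigs have total size at least $s/4$. Reduce each long twig to degree $B$, at total cost at most $3rs/4$. Every twig now has degree $s/t^3$ on $S$. Lemma 1 settles $V$ at a further cost of $4(t+1)s/t^3\le s/t\le rs/32$. This gives (a).

Suppose instead that the short twigs have total size less than $s/4$. Mark every heavy node, except the gates that have one heavy child and one short twig. A marked node is a lowest heavy node, or has two heavy children, or has a long twig. So at most $(t+1)+t+t^3$ nodes are marked.

The unmarked heavy gates form maximal paths, each lying directly above its own marked node. Such a path, together with its twigs, is a fragment. These fragments and the twigs at marked nodes partition the leaves of $V$ into at most $3(t^3+2t+1)\le t^4$ parts. Every long twig is a part by itself, and all other parts consist of short twigs.

By Lemma 2, the parts that meet $M$ have total size at least $s/2$. The long twigs that meet $M$ therefore have total size $p\ge s/4$. Take these as the $P_i$, and settle all other parts by (2). The cost is at most $r(s-p)+4Bt^4\le r(s-p)+s/t$. The leaves of the settled parts can then be replaced by constants, which gives (b). □

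We shall twice use the following *removal argument*. Consider a class of formulas that is closed under substituting constants for leaves and simplifying. Suppose that, for every $S$, each member of size greater than $B'$ has a fragment $V$ of positive size that can be settled at cost $r'|V|$. Then each member $F$ can be reduced to degree $B'$ at cost $r'|F|$. We simply settle such a fragment, replace its leaves by constants, and repeat until at most $B'$ leaves remain.

Call a formula *$b$-plain* if each of its gates of XOR type has at most $b$ leaves below it. For the next two lemmas, put $t=32/r$.

**Lemma 4:** If $b\ge B$, every $b$-plain formula $F$ can be reduced to degree $L(t)\,t^6b$ at cost $7r|F|/8$.

**Proof:** The $b$-plain formulas are closed under substituting constants and simplifying. By the removal argument, it suffices to find a fragment $V$ that can be settled at cost $7r|V|/8$, assuming $|F|>L(t)\,t^6b$.

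Choose $x\in S$. Negating $F$ if necessary, assume $F(x)=1$. Push negations downwards, so that every gate with more than $b$ leaves is an AND or an OR. Call the maximal subformulas of size at most $b$ *blocks*. Starting at the root, follow both inputs of each AND, and one input of each OR that is true at $x$, until blocks are reached. Let $M$ consist of all leaves of the blocks reached.

Fixing the features at $M$ to their values in $x$ settles $F$, at cost at most $|M|$. If $|M|<r|F|/2$, we can therefore take $V=F$. Otherwise apply Lemma 3. In case (a) we are done.

In case (b), each $P_i$ has size at least $s/t^3>b$, so all gates above it are AND or OR. The lowest common ancestor of two of the $P_i$ has leaves of $M$ under both inputs, so it is an AND. Hence, once constants are substituted for the other leaves and for the hole, $V$ is a constant or a conjunction of some of the $P_i$. Each $P_i$ has degree at most $s/t$, so this conjunction can be settled at cost $s/t$. Doing so for both values of the hole settles $V$. The total cost is at most

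$$r(s-p)+3s/t\ \le\ \tfrac34rs+\tfrac3{32}rs\ \le\ \tfrac78rs.\qquad\square$$

**Lemma 5:** Put $T=L(t)\,t^8$ and $B'=L(T)\,T^6B$. Then $R(63r/64,\,B')$ holds.

**Proof:** By the removal argument, it suffices to find a fragment $V$ that can be settled at cost $63r|V|/64$, assuming $|F|>B'$.

Define a set of leaves for each node, from the bottom up. At a leaf, take that leaf. At a gate of AND type, take the union of the sets of its children. At a gate of XOR type, take the larger of the two. Let $M$ be the set at the root. By induction, $F$ has degree at most $|M|$, and the lowest common ancestor of any two leaves of $M$ is of AND type.

If $|M|<r|F|/2$, take $V=F$. Otherwise apply Lemma 3 with $T$ in place of $t$. In case (a) we are done.

In case (b), pay the stated cost, substitute the constants and simplify. The result is a fragment $V'$ of size at most $p$. Put $b=s/T$, so that $b\ge B$ and each $P_i$ has size at most $b$.

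Every subformula of $V'$ is $b$-plain. Indeed, consider a surviving gate that lies neither inside a $P_i$ nor above the hole of $V'$. It has some $P_i$ under each input. It was therefore the lowest common ancestor of two leaves of $M$, and is of AND type.

Apply Lemma 4 to the maximal subformulas of $V'$. At total cost at most $7rp/8$, each is reduced to degree $L(t)\,t^6s/T=s/t^2$. As in (2), a further cost of $4s/t^2$ settles $V'$, and hence $V$. Since $p\ge s/4$, the whole cost is at most

$$r(s-p)+\frac sT+\frac78rp+\frac{4s}{t^2}\ \le\ rs-\frac{rs}{32}+\frac{5r^2s}{1024}\ \le\ \frac{63}{64}\,rs.\qquad\square$$

We can now state the main result.

**Theorem 5:** There is a constant $c>0$ such that, for all sufficiently large $s$, every binary formula $F$ of size at most $s$ satisfies

$$\rho(F)\ \le\ s\cdot2^{-c(\log s)^{1/4}}.$$

**Proof:** In Lemma 5, write $\kappa=\log t=\log(32/r)\ge5$. Then $\log L(t)\le5\kappa^2$ and $\log T\le7\kappa^2$, so

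$$\log(B'/B)\le\kappa(1+28\kappa^2)+42\kappa^2\le40\kappa^3.$$

Start from $R(1,1)$ and apply the lemma $j$ times. We obtain $R\big((63/64)^j,B_j\big)$, where

$$\log B_j\le40\sum_{i=0}^{j-1}(i+5)^3\le10(j+5)^4.$$

Take $j=\lfloor(\log s/20)^{1/4}\rfloor-5$, so that $B_j\le\sqrt s$. By (1), $\rho(F)\le(63/64)^js+\sqrt s$. □

**Corollary 1:** Apart from factors polynomial in $1/\epsilon$ and $\log(1/\delta)$, the following can be learned from random examples over $n$ features, under any distribution:

- formulas of any fixed fan-in and size $O(n)$, in time $2^{o(n)}$;
- binary formulas of size $n(\log n)^{O(1)}$, in time $\exp\big(n/2^{\Omega((\log n)^{1/4})}\big)$.

In particular, these bounds apply to the rules consistent with any tree of bounded fan-in, and any binary tree, respectively.

**Proof:** In Theorem 1 we have $\log D\le w\log(en/w)$. Theorem 4 gives $w=o(n)$ in the first case, and Theorem 5 gives $w=n/2^{\Omega((\log n)^{1/4})}$ in the second. □

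**Corollary 2:** Every formula over the full binary basis that computes the majority of $n$ bits has size

$$n\cdot2^{\Omega((\log n)^{1/4})}.$$

The same holds for any formula that agrees with majority on all instances with at most $n/3$ ones or at most $n/3$ zeros.

**Proof:** Let the formula have size $s$. Theorem 2 gives $s\ge\rho>n/3$. Theorem 5 then gives $s>(n/3)\,2^{c(\log(n/3))^{1/4}}$. □

The saving in Theorem 5 has an unusual form, and one might hope to replace it by a power of $s$. This is impossible, even without parity gates or repeated features. The construction multiplies dual witnesses, as is customary in lower bounds on approximate degree (see Bun & Thaler, 2017).

**Theorem 6:** For infinitely many $s$, there is a formula of size $s$ over AND, OR and NOT, with distinct features at its leaves, whose settling degree is at least $s\cdot2^{-3\sqrt{\log s}}$.

**Proof:** Write $A\Rightarrow_wA'$ if every polynomial of degree less than $w$ that vanishes on $A'$ also vanishes on $A$. This relation is transitive, and it can be applied to one block of variables while the others are held fixed.

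It also obeys a product rule. If $\{x_i\}\Rightarrow_wA_i$ for $i=1,\ldots,t$, then $\{(x_1,\ldots,x_t)\}\Rightarrow_{tw}E$, where $E$ consists of the points obtained by replacing one or more of the $x_i$ by members of the corresponding $A_i$. To see this, use linear algebra to choose $Y_i\subseteq A_i$ such that the functional $g\mapsto g(x_i)+\sum_{y\in Y_i}g(y)$ vanishes in degree less than $w$. The tensor product of these functionals vanishes on every monomial of degree less than $tw$. Expanding it expresses $g(x_1,\ldots,x_t)$ as a sum of values on $E$.

Fix an integer $t\ge2$. For each $j$ we construct a formula $f$ of size $t(4t)^j$, and nonempty sets $A\subseteq f^{-1}(1)$ and $Z\subseteq f^{-1}(0)$, such that

$$A\Rightarrow_{tp}Z\quad\text{and}\quad Z\Rightarrow_pA,\qquad\text{where }p=t^j.$$

For $j=0$, take the conjunction of $t$ features, with $A=f^{-1}(1)$ and $Z=f^{-1}(0)$. The first relation holds because a polynomial of degree less than $t$ sums to zero over the cube. The second concerns only constants.

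Given $f,A,Z$, put $h(y,z)=f(y)\vee\neg f(z)$ and

$$U=A\times A,\qquad W=Z\times A,\qquad X=Z\times Z.$$

Then $h$ is 1 on $U\cup X$ and 0 on $W$, and

$$U\Rightarrow_{tp}W\Rightarrow_{tp}X\Rightarrow_pU.$$

Let $f'$ be the conjunction of $2t$ copies of $h$ on disjoint blocks. Let $A'$ consist of the points with every block in $U\cup X$ and at least $t$ blocks in $U$. Let $Z'$ consist of the points with every block in $U\cup W\cup X$ and at least one block in $W$.

The product rule, applied to $t$ blocks in $U$, gives $A'\Rightarrow_{t^2p}Z'$. Replacing the blocks in $W$ one at a time gives $Z'\Rightarrow_{tp}(U\cup X)^{2t}$. A point of $(U\cup X)^{2t}$ outside $A'$ has at least $t$ blocks in $X$. The product rule relates it, with parameter $tp$, to points having more blocks in $U$. Repeating this gives $Z'\Rightarrow_{tp}A'$, and completes the construction.

A polynomial of degree less than $t^j$ vanishes on $A$ if and only if it vanishes on $Z$. So it cannot settle $f$ from $S=A\cup Z$. Taking $t=2^j$ gives $s=2^{j^2+3j}$ and $\rho(f)\ge2^{j^2}=s\cdot2^{-3j}$. □

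## 4 Discussion

Russell's counting theorem shows that tree structure saves examples. Corollary 1 shows that it also saves time, even for an agent that can only observe: the time is eventually smaller than any fixed positive power of the number of rules. The two savings are not obtained together, since our algorithm uses a subexponential rather than a linear number of examples. The constants are also far too large for practical use. On the other hand, the algorithm need not be told the tree, and it tolerates repeated features. It follows that weak pseudorandom functions with security $2^{\Omega(n)}$ cannot have binary formulas of size $n(\log n)^{O(1)}$.

For $S=\{0,1\}^n$, the cost of settling a function is known as its algebraic immunity, a notion that grew out of the attacks of Courtois and Meier (2003). It is also the degree of a certifying polynomial in the sense of Kopparty and Srinivasan (2018). Learning under an arbitrary distribution forces us to consider every $S$. This stronger requirement is what makes the induction work, because one part of a formula can then be settled regardless of what has been done to the others. The lower bound for majority uses the conclusion only for the full cube. The classical methods that give polynomially larger bounds do not reach this case. That of Khrapchenko (1971) does not allow parity gates, and that of Nechiporuk (1966) gives only linear bounds for symmetric functions.

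Theorem 3 classifies biases by the shape of the tree, and so complements the classification of formulas by their gates studied by ten Cate (2026). Its hardness proof uses only monotone gates. Under its assumption, the efficient algorithm for monotone nodes that Russell (1988) mentions therefore cannot apply to arbitrary trees and arbitrary samples.

Several questions remain. Theorems 5 and 6 place the worst-case saving for binary formulas between $2^{\Omega((\log s)^{1/4})}$ and $2^{O((\log s)^{1/2})}$, and the right exponent is not known. For larger fan-in, Theorem 4 gives a much smaller saving. Finally, Theorem 6 limits only the present method. It leaves open whether every tree-structured bias can be learned in time $2^{n^{1-c}}$, and whether majority requires binary formulas of size $n^{1+c}$, for some $c>0$.
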